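# Dimensionality Reduction for Online Learning: The Price of an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projections allow an online learner to replace each example by a short sketch. For $T$ examples with margin $\gamma$, sketches of dimension $O(\gamma^{-2}\ln T)$ retain the Perceptron's mistake bound of $O(\gamma^{-2})$. If $T$ is unknown, the dimension has to grow during the run. The wrapper of Gilad-Bachrach uses dimension $O(\gamma^{-2}\ln t)$ in round $t$ and makes $O(\gamma^{-2}\ln T\ln(1/\gamma))$ mistakes.

We show that with dimension of this order the optimal number of mistakes is $\Theta(\gamma^{-2}\ln\ln T)$. Here the sequence is long and fixed in advance, the input dimension is high, and $\gamma\le 1/12$. The lower bound holds for every randomized learner that remembers an example only through its label and its sketch. The sketch may consist of adaptive linear measurements or of arbitrary bits. In the same setting we determine, up to a constant factor, the optimal expected number of mistakes for every nondecreasing budget of bits per example. It is $\Theta(\gamma^{-4}\ln T)$ with one bit per example and $\Theta(\gamma^{-2}\log^*T)$ with a budget polynomial in $t$. No budget gives a bound that is independent of both $T$ and the input dimension.

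## 1 Introduction

On data with margin $\gamma$, the Perceptron makes at most $\gamma^{-2}$ mistakes [2]. A random projection to dimension $O(\gamma^{-2}\ln T)$ preserves the margin of $T$ points up to a constant factor [3,4,5]. Hence a learner that knows $T$ can discard the original examples at almost no cost in mistakes.

Gilad-Bachrach [1] studied the case in which neither $T$ nor $\gamma$ is known. His *Wrapped Bayes Point Machine* (WBPM) raises the dimension in steps and restarts after each step. At constant confidence it uses dimension $O(\gamma^{-2}\ln t)$ in round $t$ and makes $O(\gamma^{-2}\ln T\ln(1/\gamma))$ mistakes. He observed that his bound would be no better if $T$ and $\gamma$ were given. It is natural to expect that a better wrapper reaches $O(\gamma^{-2})$ mistakes, and that not knowing the horizon is free.

We prove that it is not free. The factor $\ln T\ln(1/\gamma)$ can be replaced by $\ln\ln T$, and by nothing of smaller order. The obstacle is that an early example is sketched before the learner knows how many later examples it must be compared with. A short sketch eventually produces false matches, and an adversary can hide a true match among them. This affects every learner, including those that never restart and keep all their sketches.

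The result is one case of a general formula. Suppose that the learner may keep $d(t)$ bits about example $t$, and define

$$t_0=0,\qquad t_{j+1}=t_j+\gamma^{-2}\exp\Big(\gamma^2\sum_{i=1}^{j}d(t_i)\Big).\tag{1}$$

For $\gamma\le1/12$, $T\ge\gamma^{-2}$ and high input dimension, the optimal expected number of mistakes is, up to absolute constants, $\gamma^{-2}$ times the number of steps of (1) that fit into $T$ rounds. The same lower bound holds for sketches of $d(t)$ real linear measurements. For these we match it whenever $d(t)\ge80\gamma^{-2}\ln(t+1)$.

Earlier lower bounds concern a fixed amount of space. They include bounds on sketches with a small failure probability [6], on embeddings that preserve a margin [7], and on the memory needed to compute a classifier from a stream [8,9,10]. They do not separate a known horizon from an unknown one. The closest phenomenon we know of is due to Pagh, Segev and Wieder [11]. They showed that approximate membership for a set of unknown size $m$ costs an extra $\Theta(\log\log m)$ bits per element. Their compression argument uses the absence of false negatives, and our proof is different.

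We bound the Fisher information of short messages, as Barnes, Han and Özgür [12] did for independent samples. We then pass to mutual information through the logarithmic Sobolev inequality, as in [13]. Our examples are dependent given the target. We handle the dependence by combining a transport argument with the symmetric strong data processing inequality of [14,15].

## 2 Learning with a Budget

The data are a sequence $(x_t,y_t)$ with $x_t\in\mathbb R^n\setminus\{0\}$ and $y_t\in\{\pm1\}$. The sequence is fixed before the learner's randomness is drawn. It has **margin** $\gamma$ if some $w\ne0$ satisfies $y_t\,w\cdot x_t\ge\gamma\|w\|\|x_t\|$ for all $t$. This is the margin ratio of [1]. A **budget** is a nondecreasing function $d$ from the positive integers to the positive integers. For real $t\geq 1$ we put $d(t)=d(\lfloor t\rfloor)$.

**Definition 1.** *A learner has a random seed of unlimited size. Its **history** before round $t$ consists of the seed, the labels $y_1,\dots,y_{t-1}$ and the records $m_1,\dots,m_{t-1}$. Its prediction is a function of the history and $x_t$. After receiving $y_t$ it writes a record $m_t$.*

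- *For a **bit learner** with budget $d$, the record is a binary string of length at most $d(t)$. It is any function of the history, $x_t$ and $y_t$.*
- *For a **linear learner** with budget $d$, the record is $A_tx_t$. The real matrix $A_t$ has at most $d(t)$ rows and is any function of the history and $y_t$.*

The functions need only be measurable. The learner sees the current example in full, and it never has to erase a record. An algorithm with $d(t)$ bits of total memory is a bit learner, since it can record its state. WBPM keeps linear records, since its state is determined by its seed, the labels and the projected examples.

**Definition 2.** *Given $\gamma$ and $d$, let $t_j$ be as in (1). Put $D_j=\sum_{i=1}^jd(t_i)$ and $N(T)=\max\{j:t_j\le T\}$.*

Every $t_j$ is finite, so $N(T)\to\infty$ for every budget. Since $t_j\ge\gamma^{-2}e^{\gamma^2D_{j-1}}$, we also have

$$t_{j+1}\le t_j\big(1+e^{\gamma^2d(t_j)}\big)\qquad(j\ge1).\tag{2}$$

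The next lemma evaluates $N$ for several budgets. All lemmas are proved in Appendix A.

**Lemma 1.** *Let $0<\gamma\le1/12$. Asymptotic equivalences below refer to $T\to\infty$ with the other parameters fixed.*

1. *If $d$ is constant and $T\ge\gamma^{-5}$, then $N(T)=\Theta\big(1+\frac{\ln T}{\gamma^2d}\big)$, with absolute constants.*
2. *If $d(t)=\lceil K\gamma^{-2}\ln(t+1)\rceil$ with $K>0$, then $N(T)\sim\frac{\ln\ln T}{\ln(1+K)}$. Moreover, $N(T)\ge\frac{\ln\ln T}{2\ln(2K+2)}$ whenever $\ln T\ge(\ln\gamma^{-2})^2$.*
3. *If $d(t)=\lceil\ln^a(t+1)\rceil$ with $a>1$, then $N(T)\sim\frac{\ln\ln\ln T}{\ln a}$.*
4. *If $d(t)=\lceil t^a\rceil$ with $a>0$, then $N(T)\sim\log^*T$.*

## 3 The Lower Bound

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $d$ be a budget, $0<\gamma\le1/12$, $T\ge\gamma^{-2}$ and $n\ge C\gamma^{-2}\ln T$. For every bit learner or linear learner with budget $d$, there is a sequence of $T$ examples in $\mathbb R^n$ with margin $\gamma$ on which the learner makes at least*

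$$c\,\gamma^{-2}N(T)$$

*mistakes with probability at least $1/2$.*

The learner in Theorem 1 may depend on $\gamma$, $n$ and even $T$. The unknown horizon enters only through the budget. A learner that does not know $T$, and uses dimension at most $d(T)$ on sequences of length $T$, must use dimension at most $d(t)$ in round $t$.

We construct a random sequence. Put

$$p=n-1,\qquad k=\Big\lfloor\frac1{128\gamma^2}\Big\rfloor,\qquad\rho^2=\frac1{8k},\qquad\Sigma=I_k-\rho^2\mathbf 1\mathbf 1^\top .$$

Then $k\ge1$, $k\ge\gamma^{-2}/256$ and $\rho\ge4\gamma$. Also $\Sigma\succeq\frac78I_k$ and $\Sigma\mathbf 1=\frac78\mathbf 1$.

Draw a hidden vector $b\sim\mathcal N(0,I_p)$. The sequence is divided into **stages**, which are independent given $b$. Stage $j$ consists of $k$ blocks of $L_j$ rounds each and is generated as follows.

1. Draw $(\xi_1,\dots,\xi_k)\sim\mathcal N(0,\Sigma\otimes I_p)$ independently of $b$, and put $g_i=\rho b+\xi_i$.
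2. Choose an independent uniform position in each block. At the chosen position of block $i$, place $(1,g_i/\sqrt p)$ with label $+1$.
3. At every other position, place $(1,g/\sqrt p)$ with label $-1$, where $g\sim\mathcal N(0,I_p)$ is fresh.

Stage $j$ ends in round $\tau_j$. Starting from $\tau_0=\Delta_0=0$, we set

$$L_j=\big\lceil2^{18}e^{8\Delta_{j-1}/k}\big\rceil,\qquad\tau_j=\tau_{j-1}+kL_j,\qquad\Delta_j=\Delta_{j-1}+d(\tau_j).\tag{3}$$

The negative correlation in $\Sigma$ exactly cancels the correlation created by $b$. Without conditioning on $b$, the vectors $g_1,\dots,g_k$ of one stage are therefore independent standard Gaussians, just like those of the negative examples. Thus the instances of a stage, taken alone, say nothing about its labels, however accurately they are recorded. The learner has to rely on earlier stages, when its budget was smaller.

The main step is to show that those stages left little information about $b$. A stage has $k$ positive examples, but their records together are worth only about as much as one record of $b$ itself. For bit learners this follows from the next lemma.

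**Lemma 2.** *Let $(\xi_1,\dots,\xi_k)\sim\mathcal N(0,\Sigma\otimes I_p)$. For $i=1,\dots,k$, let $m_i$ be a function of $(m_1,\dots,m_{i-1},\xi_i)$ that takes at most $e^h$ values. Then*

$$\mathbb E\,\big\|\mathbb E[\xi_1+\dots+\xi_k\mid m_1,\dots,m_k]\big\|^2\le5kh.$$

Let $H_j$ be the history after stage $j$. We measure mutual information in nats.

**Lemma 3.** *For every bit learner or linear learner with budget $d$, we have $I(b;H_j)\le\Delta_j/2$.*

**Lemma 4.** *In each stage, the probability that the learner makes fewer than $k/2$ mistakes is at most $1/8$.*

It remains to compare the stages with the recursion (1).

**Lemma 5.** *If $s\geq 0$ and $\tau_{s+1}>T$, then $N(T)<2^{12}(2s+1)$.*

*Proof (of Theorem 1).* Let $s$ be the largest index with $\tau_s\le T$. We pad any sequence shorter than $T$ by repeating its last example.

Suppose first that $s=0$. Then $N(T)<2^{12}$. Present $\lfloor\gamma^{-2}\rfloor$ orthonormal vectors with independent uniform labels. Every labeling has margin $\gamma$. With probability at least $1/2$ the learner errs on at least half of the vectors, and so the same holds for some fixed labeling.

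Now suppose that $s\ge1$, and present the first $s$ stages. Take $w=(-\rho/2,\,b/\sqrt p)$. For an example $x=(1,g/\sqrt p)$ we have
$$w\cdot x=g\cdot b/p-\rho/2.$$
The mean of $g\cdot b/p$ is $\rho$ for a positive example and $0$ for a negative one.

Each of $g\cdot b/p$, $\|g\|^2/p$ and $\|b\|^2/p$ is an average of $p$ independent products of two standard Gaussians. By Bernstein's inequality, it deviates from its mean by more than $\rho/10$ with probability at most $2e^{-c'p\rho^2}$, where $c'>0$ is absolute. There are at most $2T+1$ such averages. If $C$ is large, then with probability at least $3/4$ none of them deviates. In that case every example satisfies $y\,w\cdot x\ge0.4\rho$ and $\|w\|\|x\|\le1.5$, so the margin is at least $\rho/4\ge\gamma$.

By Lemma 4 and Markov's inequality, with probability at least $3/4$ at least half of the stages contain $k/2$ mistakes or more. Hence with probability at least $1/2$ the sequence has margin $\gamma$ and the learner makes at least $ks/4$ mistakes. By averaging, some fixed sequence with margin $\gamma$ forces $ks/4$ mistakes with probability at least $1/2$ over the seed. Finally, $k\ge\gamma^{-2}/256$, and Lemma 5 gives $s\ge N(T)/(3\cdot2^{12})$. □

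## 4 Matching the Bound with Random Projections

Algorithm 1 is a Perceptron in which each update is replaced by an unbiased estimate built from signs of random projections. The estimate is the one used in one-bit compressed sensing [16], and unbiased quantized updates are familiar from distributed optimization [17]. We weight each update by the number of bits spent on it. **Epoch** $j\geq 0$ consists of the rounds $t_j<t\le t_{j+1}$.

---

**Algorithm 1** Sketched Perceptron

The algorithm receives $\gamma$ and $d$. Its seed consists of independent vectors $G_1,G_2,\ldots\sim\mathcal N(0,I_n)$.

1. $u\leftarrow0$
2. **for** each round $t$, with $j$ the current epoch:
   - (a) **if** $\gamma^2D_j<1$, predict $+1$ and record the empty string.
   - (b) **otherwise** predict $\operatorname{sign}(u\cdot x_t)$. If this is correct, record the empty string. On a mistake:
     - i. take the next $d(t_j)$ unused vectors $G_r$;
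     - ii. record the bits $s_r=\operatorname{sign}(y_t\,G_r\cdot x_t)$;
     - iii. set $u\leftarrow u+\sqrt{\pi/2}\,\sum_r s_rG_r$.

---

The vector $u$ can be recomputed from the seed and the records, so this is a bit learner with budget $d$.

**Theorem 2.** *Let $d$ be a budget and $0<\gamma\le1/12$. For every $n$, every $T\ge\gamma^{-2}$ and every sequence of $T$ examples with margin $\gamma$:*

1. *Algorithm 1 makes at most $48\gamma^{-2}N(T)$ mistakes in expectation.*
2. *If $d(t)\ge80\gamma^{-2}\ln(t+1)$ for all $t$, then a linear learner with budget $d$, which does not know $T$, makes at most $89\gamma^{-2}N(T)$ mistakes in expectation.*

We use two lemmas. For the first, write $z_t=y_tx_t/\|x_t\|$, $d_j=d(t_j)$ and $\beta_j=16\gamma^{-2}D_j$. Let $v$ be the exact counterpart of $u$: it starts at $0$, and each update in epoch $j$ adds $d_jz_t$ to it. Let $B$ be the number of bits recorded so far.

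**Lemma 6.** *Let $t$ be a round of an epoch $j$ with $\gamma^2D_j\ge1$. There is a random variable $Y_t\ge0$ such that, at the start of round $t$,*

$$(v-u)\cdot z_t\le\gamma^2\max(B,\beta_j)\,Y_t,\qquad\text{and}\qquad\mathbb E\big(Y_t-\tfrac12\big)_+\le\tfrac14e^{-\gamma^2D_j}.$$

The second lemma is a standard consequence of random hyperplane rounding [18].

**Lemma 7.** *Let $P$ have $q$ independent standard Gaussian rows, and let $\phi(x)=\operatorname{sign}(Px)/\sqrt q$. Fix at most $U$ examples with margin $\theta$. With probability at least $1-Ue^{-q\theta^2/20}$, the Perceptron makes at most $\pi^2/\theta^2$ mistakes on any sequence of their images under $\phi$.*

*Proof (of Theorem 2).* For part 1, write $N=N(T)$. The $T$ rounds lie in epochs $0,\dots,N$, and epoch $j$ has at most $2\gamma^{-2}e^{\gamma^2D_j}$ rounds. Let $j_0\geq 1$ be the first epoch with $\gamma^2D_{j_0}\ge1$. Each earlier epoch has at most $6\gamma^{-2}$ rounds, so these epochs contribute at most $6\gamma^{-2}(N+1)\le12\gamma^{-2}N$ mistakes. We may now assume that $j_0\le N$.

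Let $w$ be a unit vector that attains the margin. Then $\|v\|\ge w\cdot v\ge\gamma B$. During epoch $j\ge j_0$, define

$$\Phi=\frac{\sqrt{\|v\|^2+\gamma^2\beta_j^2}-w\cdot v}{\gamma d_j}\ge0.$$

Initially $\Phi=\beta_{j_0}/d_{j_0}\le16\gamma^{-2}j_0$. When a later epoch $j$ begins, the numerator grows by at most $\gamma(\beta_j-\beta_{j-1})=16d_j/\gamma$ and the denominator does not decrease. So $\Phi$ grows by at most $16\gamma^{-2}$.

At a mistake we have $u\cdot z_t\le0$, so Lemma 6 gives $v\cdot z_t\le\gamma^2\max(B,\beta_j)Y_t$. Before the update, the square root is at least $\gamma\max(B,\beta_j)$. By concavity it grows by at most

$$\frac{d_j^2+2d_j\gamma^2\max(B,\beta_j)Y_t}{2\gamma\max(B,\beta_j)}\le\gamma d_j\Big(\frac1{32}+Y_t\Big).$$

Meanwhile $w\cdot v$ grows by at least $\gamma d_j$. Thus the change in $\Phi$ is at most $-\frac{15}{32}+(Y_t-\frac12)_+$. By Lemma 6, the terms $(Y_t-\frac12)_+$ of one epoch have expected sum at most $\gamma^{-2}/2$. Since $\Phi\geq 0$, the expected number of mistakes from epoch $j_0$ on is at most
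$$\tfrac{32}{15}\big(16+\tfrac12\big)\gamma^{-2}N\le36\gamma^{-2}N.$$

For part 2, let $\sigma_1=t_1$ and $\sigma_{i+1}=\exp(\gamma^2d(\sigma_i)/40)$. The assumption on $d$ gives $\sigma_{i+1}\ge\sigma_i^2$. Predict arbitrarily up to round $\sigma_1$. On each interval $(\sigma_i,\sigma_{i+1}]$, run a new Perceptron as in Lemma 7, with $q=d(\sigma_i)$. Its failure probability is at most $1/\sigma_{i+1}$, so it makes at most $\pi^2\gamma^{-2}+1\le11\gamma^{-2}$ mistakes in expectation.

By (2) and the assumption on $d$, we have $t_{j+1}\le e^{2\gamma^2d(t_j)}$. Also $\sigma_{i+8}\ge\sigma_{i+1}^{128}\ge e^{2\gamma^2d(\sigma_i)}$. Induction gives $\sigma_{8j+1}\ge t_{j+1}$. Hence at most $8N$ intervals are used. □

Finally we return to the setting of [1], where the margin is unknown too. Algorithm 2 follows the restart scheme of WBPM. It uses the Perceptron as the inner learner, and it raises the horizon according to the round number rather than after a failure.

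---

**Algorithm 2** Wrapped Perceptron

The algorithm receives $\delta\in(0,1)$.

1. $\theta\leftarrow1$, $U\leftarrow2$  % guesses of the margin and the horizon
2. **repeat** the following run:
   - (a) draw a fresh Gaussian matrix $P$ with $\lceil20\theta^{-2}\ln(U^3/\delta)\rceil$ rows;
   - (b) apply a new Perceptron to the vectors $\operatorname{sign}(Px_t)$, until it has made more than $\pi^2/\theta^2$ mistakes or round $t=U$ has ended;
   - (c) **if** the first condition holds, $\theta\leftarrow\theta/\sqrt2$;
   - (d) **if** the second condition holds, $U\leftarrow U^2$.

---

**Theorem 3.** *Fix a sequence, and let $\hat\gamma_t$ be the best margin of its first $t$ examples. With probability at least $1-\delta$, the following holds for all $t$ with $\hat\gamma_t>0$. In round $t$, Algorithm 2 uses dimension at most $\lceil40\hat\gamma_t^{-2}\ln((t+1)^6/\delta)\rceil$. In the first $t$ rounds it makes at most*

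$$22\,\hat\gamma_t^{-2}\big(4+\log_2\log_2(t+1)\big)$$

*mistakes.*

*Proof.* Consider a run with parameters $\theta,U$. Apply Lemma 7 to the longest prefix of length at most $U$ that has margin $\theta$. This prefix is determined before $P$ is drawn, so the run fails with conditional probability at most $\delta/U^2$. At most $U$ runs use a given value of $U$. The total failure probability is therefore at most $\delta(\frac12+\frac14+\frac1{16}+\cdots)<\delta$.

Assume that no run fails. Then $\theta$ is reduced after round $t'$ only if $\hat\gamma_{t'}<\theta$. So in round $t$ we have $\theta^{-2}\le2\hat\gamma_t^{-2}$. Also $U\le(t+1)^2$, and the bound on the dimension follows.

A run makes at most $11\theta^{-2}$ mistakes. Among the runs that reduce $\theta$, the values $\theta^{-2}$ are distinct powers of two, so these runs contribute at most $44\hat\gamma_t^{-2}$ mistakes. There is at most one other run for each value of $U$. Each such run contributes at most $22\hat\gamma_t^{-2}$, and at most $2+\log_2\log_2(t+1)$ values of $U$ have been used. □

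For fixed $\delta<1/2$ and long sequences, this bound is optimal.

**Corollary 1.** *Let $0<\gamma\le1/12$, $K>0$, $\ln T\ge(\ln\gamma^{-2})^2$ and $n\ge C\gamma^{-2}\ln T$. Consider a learner with linear records. Suppose that on every sequence of $T$ examples in $\mathbb R^n$ with margin $\gamma$, with probability greater than $1/2$, it uses dimension at most $K\gamma^{-2}\ln(t+1)$ in every round $t$ and makes at most $M$ mistakes. Then*

$$M\ge\frac{c}{2\ln(2K+2)}\cdot\frac{\ln\ln T}{\gamma^2}.$$

*Proof.* Modify the learner so that it stops recording when it would first exceed the stated dimension. Apply Theorem 1 and Lemma 1(2) to the modified learner. On the resulting sequence, the event of Theorem 1 has probability at least $1/2$, so it meets the event in the hypothesis. On the latter event the two learners coincide. □

## 5 Discussion

When $T$ and $\gamma$ are known, Lemma 7 gives $O(\gamma^{-2})$ mistakes in dimension $O(\gamma^{-2}\ln T)$. Corollary 1 shows that reaching the same dimension gradually costs a factor of $\ln\ln T$. By Theorem 3, not knowing the margin adds only a constant factor to this. A larger budget reduces the loss but never removes it. Even dimension $t^{100}$ in round $t$ leaves a factor of order $\log^*T$.

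The results have several limits. The lower bound needs the learner to give up the original examples, since otherwise it could run the ordinary Perceptron. The hard sequence depends on $T$ and has dimension of order $\gamma^{-2}\ln T$. It rules out a uniform mistake bound, but it does not give one infinite sequence with infinitely many mistakes. The upper bounds assume that the sequence is fixed in advance. For linear learners with budgets much smaller than $\gamma^{-2}\ln t$ we prove only the lower bound. We have made no attempt to optimize the constants.

## A Supplementary Material

We use four known facts. In them, $U$ and $m$ take finitely many values. We write
$$\mathcal W(X\mid U)=\mathbb E\,W_2^2(P_{X|U},P_X),$$
where $W_2$ is the quadratic Wasserstein distance.

**(F1)** *Talagrand's inequality* [19]. If $X\sim\mathcal N(0,\sigma^2I)$, then $\mathcal W(X\mid U)\le2\sigma^2I(X;U)$.

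**(F2)** *Gaussian smoothing.* If $Z\sim\mathcal N(0,I)$ is independent of $(X,U)$, then $I(X+\sigma Z;U)\le\mathcal W(X\mid U)/(2\sigma^2)$. This is the joint convexity of relative entropy, applied to an optimal coupling.

**(F3)** *Symmetric strong data processing* [15, Theorem 5 and (16)]. Let the coordinate pairs of $(R,\xi)$ be independent copies of a centered Gaussian pair with correlation $r$. Let $U$ be conditionally independent of $\xi$ given $R$, and let $m$ be a function of $(U,\xi)$. Then
$$I(U;\xi)+I(m;R\mid U)\le r^2\big(I(U;R)+I(m;\xi\mid U)\big).$$

**(F4)** *The logarithmic Sobolev inequality* [20]. If $b\sim\mathcal N(0,I)$ and the likelihoods $P(U\mid b)$ are smooth and positive in $b$, then $I(b;U)\le\frac12\mathbb E\|\nabla_b\ln P(U\mid b)\|^2$.

*Proof of Lemma 1.* For part 1, put $\epsilon=\gamma^2d\ge\gamma^2$. Then $t_j=\gamma^{-2}(e^{j\epsilon}-1)/(e^\epsilon-1)$, so $e^{(j-1)\epsilon}\le t_j\le\gamma^{-4}e^{j\epsilon}$ for $j\geq 1$. Hence
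$$N\le1+\epsilon^{-1}\ln T\qquad\text{and}\qquad N+1>\epsilon^{-1}\ln(\gamma^4T)\ge\tfrac15\epsilon^{-1}\ln T.$$
Together with $N\ge1$, this proves part 1.

For the explicit bound in part 2, inequality (2) and $t_j\ge144$ give $t_{j+1}\le3t_j^{2K+1}\le t_j^{2K+2}$. Thus
$$\ln T<\ln t_{N+1}\le(2K+2)^N\ln\gamma^{-2}\le(2K+2)^N\sqrt{\ln T}.$$

For the asymptotic statements, let $\lambda_j=\gamma^2D_j\ge\gamma^2j$. Since $\gamma^{-2}e^{\lambda_j}\le t_{j+1}\le(j+1)\gamma^{-2}e^{\lambda_j}$, we have $\ln t_{j+1}\sim\lambda_j$. Substitute this into $\lambda_{j+1}=\lambda_j+\gamma^2d(t_{j+1})$. In parts 2, 3 and 4 respectively, we obtain
$$\lambda_{j+1}\sim(1+K)\lambda_j,\qquad\ln\lambda_{j+1}\sim a\ln\lambda_j,\qquad\ln\lambda_{j+1}\sim a\lambda_j.$$
These give $\ln\ln t_j\sim j\ln(1+K)$, $\ln\ln\ln t_j\sim j\ln a$ and $\log^*t_j\sim j$. □

*Proof of Lemma 2.* We write the partial sums in terms of independent increments and couple each increment to a copy that is independent of its own record. We then bound what later records reveal about the copies. Variances below are per coordinate.

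*Independent increments.* Let $S_i=\xi_1+\dots+\xi_i$, which has variance $i(1-i\rho^2)\le k$. For $l<i$, the covariance of $\xi_l$ with $\xi_i$ is $-\rho^2$, and its covariance with $S_{i-1}$ is $1-(i-1)\rho^2$. Therefore

$$\xi_i=-a_iS_{i-1}+\zeta_i,\qquad a_i=\frac{\rho^2}{1-(i-1)\rho^2}\le\frac1{7k},$$

where the vectors $\zeta_i\sim\mathcal N(0,(1-a_i)I)$ are independent. It follows that $S_i=\sum_{l\le i}c_{il}\zeta_l$ with constants $c_{il}\in[0,1]$.

We generate the variables one step at a time. Let $\mathcal F_{i-1}$ contain everything generated before step $i$. In step $i$, draw fresh independent standard Gaussian vectors $Z_i,Z_i'$, and set

$$\zeta_i=-a_i\sqrt k\,Z_i+\sqrt{1-a_i-ka_i^2}\,Z_i',\qquad R_i=S_{i-1}+\sqrt k\,Z_i.$$

Then

$$\xi_i=-a_iR_i+\sqrt{1-a_i-ka_i^2}\,Z_i'.\tag{4}$$

The variance of $R_i$ is at most $2k$. So the squared correlation of $R_i$ and $\xi_i$ is at most $2ka_i^2/(1-\rho^2)\le1/(20k)$.

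*The copies.* To complete step $i$, compute $m_i$. Conditionally on $(\mathcal F_{i-1},m_i)$, couple $\zeta_i$ optimally with a vector $\eta_i\sim\mathcal N(0,(1-a_i)I)$. The couplings can be chosen measurably [21, Corollary 5.22]. By construction $\eta_i$ is independent of $(\mathcal F_{i-1},m_i)$. Applying (F1) conditionally on $\mathcal F_{i-1}$ gives $\mathbb E\|\zeta_i-\eta_i\|^2\le2h$.

The $\eta_i$ are independent, so $S_i'=\sum_{l\le i}c_{il}\eta_l$ has the same law as $S_i$. Both $\zeta_l$ and $\eta_l$ have mean zero given $\mathcal F_{l-1}$. The differences $\zeta_l-\eta_l$ are therefore orthogonal, and $\mathbb E\|S_i-S_i'\|^2\le2kh$.

Let $Q_i=I(\eta_{\le i};m_{\le i})$, with $Q_0=0$. The triangle inequality for $W_2$ and (F1) give

$$\mathcal W(S_i\mid m_{\le i})\le2\,\mathbb E\|S_i-S_i'\|^2+2\,\mathcal W(S_i'\mid m_{\le i})\le4k(h+Q_i).\tag{5}$$

*Information about the copies.* Since $\eta_i$ is independent of $(\eta_{<i},m_{\le i})$,
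$$Q_i=Q_{i-1}+I(\eta_{<i};m_i\mid m_{<i}).$$
By (4), $m_i$ is a function of $(m_{<i},R_i,Z_i')$. The vector $Z_i'$ is independent of $(\eta_{<i},m_{<i},R_i)$. Data processing, followed by (F3) with $U=m_{<i}$, yields

$$Q_i-Q_{i-1}\le I(R_i;m_i\mid m_{<i})\le\frac{I(R_i;m_{<i})+h}{20k}.$$

By (F2) and (5), $I(R_i;m_{<i})\le2(h+Q_{i-1})$. Thus
$$Q_i\le Q_{i-1}+\frac{3h+2Q_{i-1}}{20k},$$
and induction gives $Q_i\le ih/(4k)$ for $i\le k$. Now (5) gives $\mathcal W(S_k\mid m_{\le k})\le5kh$. The lemma follows, because $\mathbb ES_k=0$ and the distance between the means of two laws is at most their $W_2$ distance. □

*Proof of Lemma 3.* Let $\Omega$ consist of the seed, the positions of all positive examples, and all negative examples. It is independent of $b$ and the vectors $\xi_i$ of all stages, taken jointly. Let $\Pi_e$ be the list of records of the positive examples in stage $e$.

Given $\Omega$, the record of a negative example is a function of the earlier records. Hence $H_j$ is a function of $(\Omega,\Pi_{\le j})$, and
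$$I(b;H_j)\le I(b;\Pi_{\le j}\mid\Omega).$$
Fix $\Omega$ from now on. The record of a positive example is then a function of its vector $g_i$ and the records of earlier positive examples.

*Bit learners.* We have $P(\Pi_{\le j}\mid b)=\prod_{e\le j}P(\Pi_e\mid\Pi_{<e},b)$. Each factor is the measure, under $\mathcal N(\rho\mathbf 1\otimes b,\Sigma\otimes I_p)$, of a set that does not depend on $b$. So it is either identically zero, in which case we discard that transcript, or smooth and positive. We differentiate the Gaussian density and use $\Sigma^{-1}\mathbf 1=\frac87\mathbf 1$ to get

$$\nabla_b\ln P(\Pi_e\mid\Pi_{<e},b)=\tfrac87\rho\;\mathbb E\big[\xi_1+\dots+\xi_k\mid b,\Pi_{\le e}\big],\tag{6}$$

where the $\xi_i$ are those of stage $e$.

Given $(b,\Pi_{<e})$, these $\xi_i$ have their original law. So (6) has conditional mean zero, and the terms of different stages are orthogonal. Under the same conditioning, Lemma 2 applies with $h=d(\tau_e)\ln3$, since there are at most $3^\ell$ binary strings of length at most $\ell$. The second moment of (6) is therefore at most
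$$\tfrac{64}{49}\rho^2\cdot5k\,d(\tau_e)\ln3=\tfrac{40\ln3}{49}\,d(\tau_e)\le d(\tau_e).$$
Summing over $e\le j$ and applying (F4) gives the bound $\Delta_j/2$.

*Linear learners.* Given the earlier records, the record of $g_i$ in stage $e$ is equivalent to $A_ig_i$, where $A_i$ has at most $d(\tau_e)$ orthonormal rows and is determined by those records. By induction over the positive examples, the conditional law of $b$ and all the $g_i$, given the records, is the same as if the realized matrices had been fixed in advance.

Let $\bar A$ be the matrices $A_1,\dots,A_k$ of stage $e$ stacked vertically. For fixed matrices, this stage reveals $\rho\bar Ab+(A_i\xi_i)_{i\le k}$. The noise is Gaussian and independent across stages. Its covariance $\Gamma$ satisfies $\Gamma\succeq\frac78I$, because $\Sigma\succeq\frac78I$ and each $A_i$ has orthonormal rows.

The posterior of $b$ is thus Gaussian with inverse covariance $I+\sum_{e\le j}F_e$, where $F_e=\rho^2\bar A^\top\Gamma^{-1}\bar A$ and
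$$\operatorname{tr}F_e\le\tfrac87\rho^2k\,d(\tau_e)=d(\tau_e)/7.$$
Comparing the differential entropies of the prior and the posterior, we obtain
$$I(b;\Pi_{\le j})=\tfrac12\,\mathbb E\ln\det\Big(I+\sum_{e\le j}F_e\Big)\le\Delta_j/14.\qquad\square$$

*Proof of Lemma 4.* Consider stage $j$, and write $L=L_j$ and $H=H_{j-1}$. Let $J\in\{1,\dots,L\}^k$ be the positions of its positive examples. Let $X$ be the ordered list of its $kL$ instances, without labels.

For every value of $J$, the Gaussian vectors in $X$ are independent and standard. So $X$ is independent of $J$. Also $(J,X)$ is independent of $H$ given $b$. By Lemma 3,

$$I(J;X,H)=I(J;H\mid X)\le I(J,X;H)\le I(b;H)\le\Delta_{j-1}/2.\tag{7}$$

Given $(X,H)$, we can simulate the learner on the labels defined by any candidate $J'$. Let $\mathcal L$ be the set of candidates on which it makes fewer than $k/2$ mistakes.

Suppose that the learner makes no mistake in block $i$. Then $J_i'$ is determined by $J_1',\dots,J_{i-1}'$. Indeed, it is the first position at which the learner predicts $+1$ when it receives only negative labels in that block. A candidate in $\mathcal L$ is therefore specified by the set of blocks that contain mistakes, together with its positions in those blocks. This gives $|\mathcal L|\le2^kL^{k/2}$.

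If $J$ were independent of $(X,H)$, the event $J\in\mathcal L$ would have probability at most $(4/L)^{k/2}$. Data processing for relative entropy, applied to this event, gives
$$I(J;X,H)\ge\Pr[J\in\mathcal L]\cdot\tfrac k2\ln(L/4)-\ln2.$$
By (3) and (7),
$$\Pr[J\in\mathcal L]\le\frac{\Delta_{j-1}/2+\ln2}{4\Delta_{j-1}+8k\ln2}\le\frac18.\qquad\square$$

*Proof of Lemma 5.* Put $a=2^{12}$. From (3) and $\gamma^{-2}/256\le k\le\gamma^{-2}/128$ we get
$$\tau_{j+1}\le\tau_j+a\gamma^{-2}e^{a\gamma^2\Delta_j}.$$
We show by induction that $D_{2ja}\ge a\Delta_j$ and $t_{(2j+1)a}\ge\tau_{j+1}$ for all $j\ge0$. For $j=0$ this holds because $t_a\ge a\gamma^{-2}$. For $j\ge1$, the induction hypothesis and the monotonicity of $d$ give
$$D_{2ja}\ge D_{2(j-1)a}+a\,d(t_{(2j-1)a})\ge a\Delta_{j-1}+a\,d(\tau_j)=a\Delta_j.$$
Consequently
$$t_{(2j+1)a}\ge t_{2ja}+a\gamma^{-2}e^{\gamma^2D_{2ja}}\ge\tau_j+a\gamma^{-2}e^{a\gamma^2\Delta_j}\ge\tau_{j+1}.$$
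Taking $j=s$ gives $t_{(2s+1)a}>T$. □

*Proof of Lemma 6.* Let $z^{(r)}$ be the vector $z_{t'}$ of the round $t'$ in which the $r$th bit is recorded. If there is no such round, let $z^{(r)}=z_1$. Since the sequence is fixed, $z^{(r)}$ is a function of $G_1,\dots,G_{r-1}$. Define

$$V_r=\sum_{l\le r}\Big(z^{(l)}-\sqrt{\pi/2}\,\operatorname{sign}(G_l\cdot z^{(l)})\,G_l\Big)\cdot z_t,\qquad Y_t=\sup_{r\ge0}\frac{V_r}{\gamma^2\max(r,\beta_j)}.$$

Then $Y_t\ge0$. At the start of round $t$ we have $(v-u)\cdot z_t=V_B$, which proves the first inequality.

Let $z,z'$ be unit vectors with $z\cdot z'=\alpha$, and let $G$ be a standard Gaussian vector. The variable $\operatorname{sign}(G\cdot z)\,G\cdot z'$ has the law of $\alpha|Z|+\sqrt{1-\alpha^2}\,Z'$, where $Z,Z'$ are independent standard normals. This is a 1-Lipschitz function of $(Z,Z')$ with mean $\alpha\sqrt{2/\pi}$. By Gaussian concentration, for every $\lambda>0$,
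$$\mathbb E\big[e^{\lambda(V_r-V_{r-1})}\mid G_{<r}\big]\le e^{\pi\lambda^2/4}\le e^{\lambda^2}.$$

So $\exp(\lambda V_r-\lambda^2r)$ is a nonnegative supermartingale. The maximal inequality gives
$$\Pr[\exists r:\ V_r\ge\lambda(r+\beta_j)]\le e^{-\lambda^2\beta_j}.$$
Take $\lambda=y\gamma^2/2$ and write $\kappa=\gamma^2D_j\ge1$. We obtain $\Pr[Y_t>y]\le e^{-4\kappa y^2}$ for all $y>0$. Therefore
$$\mathbb E\big(Y_t-\tfrac12\big)_+\le\int_{1/2}^\infty2y\,e^{-4\kappa y^2}\,dy=\frac{e^{-\kappa}}{4\kappa}\le\frac{e^{-\kappa}}4.\qquad\square$$

*Proof of Lemma 7.* Let $w$ attain the margin. A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. So for each example, $y\,\phi(w)\cdot\phi(x)$ is an average of $q$ independent signs with mean at least $\frac2\pi\arcsin\theta\ge2\theta/\pi$. By Hoeffding's inequality, it falls below $\theta/\pi$ with probability at most $e^{-q\theta^2/(2\pi^2)}\le e^{-q\theta^2/20}$. Outside the union of these events, the images are unit vectors with margin $\theta/\pi$, and the Perceptron bound [2] applies. □
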